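# A Short Convergence Proof for the Flattened Aggregate Constraint Homotopy Method under the Normal Cone Condition

Claude

*Autonomous unpublished manuscript*

Consider a nonlinear program with $C^3$ data and positively independent active gradients, whose feasible set is bounded, contains a strictly feasible point, and satisfies the normal cone condition. Fix a compact set of strictly feasible points and a smoothing parameter suited to it. Zhou and Yu proved that, for almost every choice of a starting point in this set and a positive initial multiplier, the flattened aggregate constraint homotopy defines a smooth path whose limit points at $t=0$ give KKT points. We give a shorter proof under the same hypotheses. The geometric assumptions are combined into one inequality, which shows that all small smoothing parameters are suitable. Together with an algebraic identity, it also bounds the multiplier in advance, so that the possible ends of the path need not be enumerated. The argument shows in addition that the KKT residual along the path is $O(t)$.

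## 1. Introduction

The subject of this paper is the inequality constrained program

$$
\min f(x)\quad\text{s.t.}\quad g_i(x)\le 0,\quad i=1,\dots,m, \tag{1}
$$

where $f,g_1,\dots,g_m:R^n\to R$ are of class $C^3$ and need not be convex.

Homotopy methods that succeed from almost every starting point go back to Kellogg et al. [1] and Chow et al. [2]. For problem (1), Feng et al. [3] established an interior path to a KKT point under the normal cone condition, and Watson [4] developed a convergence theory for related homotopies. A recent treatment of multiobjective problems, based on the parameterized Sard theorem and a cone condition, is given in [5].

When $m$ is large, the constraints can be replaced by the single function $t\ln\sum_i\exp(g_i(x)/t)$ of [6, 7]. Yu et al. [8] built the aggregate constraint homotopy on this function. In [9], Zhou and Yu inserted a cutoff into the sum, so that constraints far from being active need not be differentiated. Their main result, [9, Theorem 13], is the global convergence of the resulting flattened aggregate constraint homotopy (FACH).

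The proof in [9] is the only one known to us. It rests on five propositions, which give the limits of the weights in the aggregate, compare the smoothed and the true feasible sets, and transfer each geometric assumption to the smoothed set by a separate argument with sequences. It then applies the parameterized Sard theorem and examines five ways in which the path might end, the last with two subcases.

We prove the same theorem, and the existence of the smoothing parameters that it requires, without using any result of [9]. The proof has three ingredients.

1. If the flattening term is counted as an extra constraint, the value and gradient of the aggregate are, up to $O(t)$, one and the same convex combination of the values and gradients of the constraints (Proposition 8). The limits of the weights never have to be determined.
2. Positive independence and the normal cone condition together say that a certain continuous function has no zero on a compact set. Its minimum gives one inequality (Proposition 10), which replaces the transfer arguments.
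3. At a zero of the homotopy, the multiplier times a function of the same kind equals a bounded quantity (identity (12)). The resulting bound replaces the five cases.

The overall plan, generic regularity combined with a bound that keeps the path from escaping, is that of [2, 3, 8, 9]. The ingredients also have precedents. The first is a quantitative form of the gradient consistency used in smoothing methods (see, e.g., [10]), and its estimate for the value adapts the familiar entropy estimate for the aggregate function. The link between positive independence and bounded multipliers is due to Gauvin [11]. Uniform separation of convex combinations of active gradients from zero is a well-known form of that condition (see, e.g., [12]). Finally, we treat the path as a level curve of one fixed map, as in [1], so that the ordinary Sard theorem suffices.

Section 2 contains the two propositions, Section 3 the convergence theorem, and Section 4 a summary. We first fix notation and state the two classical results that we quote.

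We write $\|\cdot\|$ for the Euclidean norm and $R_{++}=(0,\infty)$. The feasible set of (1) is $\Omega$. We put $\Omega^0=\{x\mid g_i(x)<0,\ i=1,\dots,m\}$, $\partial\Omega=\Omega\setminus\Omega^0$, and $I(x)=\{i\in\{1,\dots,m\}\mid g_i(x)=0\}$. The simplex of nonnegative vectors $(q_0,\dots,q_m)$ with sum $1$ is denoted by $\Delta$.

**Definition 1** (see [3]). The *normal cone condition* holds if $x+\sum_{i\in I(x)}y_i\nabla g_i(x)\notin\Omega^0$ whenever $x\in\partial\Omega$ and all $y_i\ge0$.

**Definition 2.** A point $x\in\Omega$ is a *KKT point* of (1), with multiplier $y\in R^m$, if $y\ge0$, $\nabla f(x)+\sum_{i=1}^m y_i\nabla g_i(x)=0$, and $y_ig_i(x)=0$ for $i=1,\dots,m$.

**Lemma 3** (Sard theorem [13]). *Let $U\subset R^{k+1}$ be open and let $F:U\to R^k$ be $C^2$. Then almost every $v\in R^k$ is a regular value, that is, the Jacobian of $F$ has rank $k$ at every point of $F^{-1}(v)$.*

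**Lemma 4** (classification of curves [14, Appendix]). *A connected one-dimensional $C^2$ submanifold of a Euclidean space, possibly with boundary, is $C^2$ diffeomorphic to a circle or to an interval.*

The proof in [14] uses parametrization by arc length and applies unchanged in class $C^2$.

## 2. The Flattened Aggregate Function and a Separation Inequality

The following hypotheses are those of [9] and remain in force throughout.

**Assumption 5.** The set $\Omega$ is bounded and $\Omega^0\ne\emptyset$.

**Assumption 6.** If $x\in\partial\Omega$ and $\sum_{i\in I(x)}y_i\nabla g_i(x)=0$ with all $y_i\ge0$, then all these $y_i$ vanish.

**Assumption 7.** The normal cone condition holds.

In particular, $\Omega$ is compact. We also fix a nonempty compact set $\widehat\Omega\subset\Omega^0$, from which the starting points will be taken.

Let $c_1,c_2>0$, $\alpha>1$, and $\varepsilon(t)=c_1t+c_2$. Let $\varphi:R\times[0,1]\to[0,1]$ be any $C^3$ function with $\varphi(r,t)=0$ for $r\le-\alpha\varepsilon(t)$ and $\varphi(r,t)=1$ for $r\ge-\varepsilon(t)$. For $\theta,t\in(0,1]$, the flattened aggregate constraint function of [9] is

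$$
\widehat g(x,t)=\theta t\ln\left(\exp\left(-\frac{\varepsilon(t)}{\theta t}\right)+\sum_{i=1}^m\varphi(g_i(x),t)\exp\left(\frac{g_i(x)}{\theta t}\right)\right). \tag{2}
$$

We regard $g_0=-\varepsilon(t)$ as an additional constraint. It is negative for $t\in[0,1]$, its gradient in $x$ is zero, and $\varphi(g_0,t)=1$. Omitting arguments, put

$$
u_i=\frac{\widehat g-g_i}{\theta t},\qquad p_i=\varphi(g_i,t)\,e^{-u_i},\qquad i=0,\dots,m. \tag{3}
$$

Then (2) says that $p(x,t)=(p_0,\dots,p_m)$ lies in $\Delta$. For $i\ge1$, $p_i$ is the weight called $\lambda_i(x,t)$ in [9]. From now on, sums without limits run over $i=0,\dots,m$.

**Proposition 8.** *On $R^n\times(0,1]$ we have $\widehat g\ge g_i$ for $i=0,\dots,m$. Moreover, there is a constant $C>0$, independent of $\theta$, such that*

$$
\Big|\widehat g-\sum p_ig_i\Big|+\Big\|\nabla_x\widehat g-\sum p_i\nabla g_i\Big\|\le C\theta t\qquad\text{on }\Omega\times(0,1]. \tag{4}
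$$

*Proof.* Let $g_j$ be the largest of $g_0,\dots,g_m$ at $(x,t)$. Since $g_j\ge g_0$, we have $\varphi(g_j,t)=1$. Hence $e^{-u_j}=p_j\le1$, which gives $\widehat g\ge g_j$. Thus all $u_i\ge0$.

From (3), and by differentiating (2),

$$
\begin{aligned}
\widehat g-\sum p_ig_i&=\theta t\sum\varphi(g_i,t)\,u_ie^{-u_i},\\
\nabla_x\widehat g-\sum p_i\nabla g_i&=\theta t\sum\frac{\partial\varphi}{\partial r}(g_i,t)\,e^{-u_i}\nabla g_i.
\end{aligned} \tag{5}
$$

The factors $\varphi$, $u_ie^{-u_i}$, and $e^{-u_i}$ lie in $[0,1]$. The function $\partial\varphi/\partial r$ is continuous with compact support, and the $\nabla g_i$ are bounded on $\Omega$. This proves (4). □

The convergence theorem of [9] assumes that $\theta$ satisfies the conclusions of [9, Propositions 10–12]. We need only the following three of those conclusions.

**Definition 9.** A parameter $\theta\in(0,1]$ is *admissible* for $\widehat\Omega$ if

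- (a) $\widehat g(z,1)<0$ for all $z\in\widehat\Omega$;
- (b) $\nabla_x\widehat g(x,t)\ne0$ whenever $t\in(0,1]$ and $\widehat g(x,t)=0$;
- (c) $x+\beta\nabla_x\widehat g(x,1)\notin\widehat\Omega$ whenever $\beta>0$ and $\widehat g(x,1)=0$.

**Proposition 10.** *There is a constant $\kappa>0$, independent of $\theta$, such that*

$$
|\widehat g(x,t)|+\big\|(1-\sigma)\nabla_x\widehat g(x,t)+\sigma(x-z)\big\|\ge\kappa-C\theta t \tag{6}
$$

*for all $x\in\Omega$, $z\in\widehat\Omega$, $t\in(0,1]$, and $\sigma\in[0,1]$. Every $\theta\in(0,1]$ with $\theta<\kappa/C$ is admissible for $\widehat\Omega$.*

*Proof.* Consider the continuous function

$$
Q(x,z,t,\sigma,q)=\Big|\sum q_ig_i\Big|+\Big\|(1-\sigma)\sum q_i\nabla g_i+\sigma(x-z)\Big\| \tag{7}
$$

on the compact set $\Omega\times\widehat\Omega\times[0,1]^2\times\Delta$. It does not involve $\theta$. Suppose that $Q=0$ at some point. Since all $g_i\le0$ and $g_0<0$, the vector $q$ is supported on $I(x)$. In particular, $x\in\partial\Omega$. If $\sigma=0$, then $\sum q_i\nabla g_i=0$, contrary to Assumption 6. If $\sigma>0$, then $z=x+\frac{1-\sigma}{\sigma}\sum q_i\nabla g_i$, contrary to Assumption 7. Therefore $\kappa=\min Q$ is positive. Taking $q=p(x,t)$ and using (4) gives (6).

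Now let $C\theta<\kappa$. At $x=z$ and $t=\sigma=1$, the bound $Q\ge\kappa$ gives $\sum p_ig_i\le-\kappa$, and (a) follows from (4). If $\widehat g(x,t)=0$, then $x\in\Omega$ by Proposition 8, so the norm in (6) is positive. The choices $\sigma=0$ and $\sigma=1/(1+\beta)$ give (b) and (c). □

## 3. The Existence and Convergence of the Homotopy Path

### 3.1. The Path of the Flattened Homotopy

Let $\theta$ be admissible, let $w^0=(x^0,\lambda^0)\in\widehat\Omega\times R_{++}$, and put $\mu=-\lambda^0\widehat g(x^0,1)>0$. The FACH of [9] is

$$
H(x,\lambda,t)=\begin{pmatrix}(1-t)\big(\nabla f(x)+\lambda\nabla_x\widehat g(x,t)\big)+t(x-x^0)\\ \lambda\widehat g(x,t)+t\mu\end{pmatrix}=0,\qquad 0<t\le1. \tag{8}
$$

Let $\Gamma_{w^0}$ be the connected component of $H^{-1}(0)$ that contains $(w^0,1)$. The second equation excludes $\lambda=0$, so $\Gamma_{w^0}$ is a component of

$$
Z=\{(x,\lambda,t)\in R^n\times[0,\infty)\times(0,1]\mid H(x,\lambda,t)=0\}. \tag{9}
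$$

On $Z$ we have $\lambda>0$ and $\widehat g<0$, and hence $x\in\Omega^0$ by Proposition 8.

**Theorem 11** (Zhou and Yu [9, Theorem 13]). *Let Assumptions 5–7 hold, and let $\theta$ be admissible for the compact set $\widehat\Omega\subset\Omega^0$. For almost all $w^0\in\widehat\Omega\times R_{++}$, the set $\Gamma_{w^0}$ is a bounded $C^2$ path $(x(s),\lambda(s),t(s))$, $0\le s<\infty$, which starts at $(w^0,1)$ and satisfies $t(s)\to0$ as $s\to\infty$. In particular, it has limit points in the hyperplane $t=0$.*

*If points $(x^k,\lambda^k,t_k)$ of $\Gamma_{w^0}$ converge to $(x^*,\lambda^*,0)$ and $p^*$ is any accumulation point of $p(x^k,t_k)$, then $x^*$ is a KKT point of* (1) *with multiplier $y^*=\lambda^*(p_1^*,\dots,p_m^*)$.*

*Proof.* *Step 1: $Z$ is bounded.* On $\Omega\times(0,1]\times[0,1]$, define the continuous function

$$
E(x,t,\sigma)=|\widehat g|+\big\|(1-\sigma)\nabla_x\widehat g+\sigma(x-x^0)\big\|+\sigma(1-t). \tag{10}
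$$

It has no zero. Indeed, at a zero we would have $\widehat g=0$, and (b) would force $\sigma>0$. Then $t=1$ and $x^0=x+\frac{1-\sigma}{\sigma}\nabla_x\widehat g(x,1)$, which (a) forbids for $\sigma=1$ and (c) forbids for $\sigma<1$.

Put $t_0=\min\{1,\kappa/(2C)\}$. By (6), $E\ge\kappa/2$ for $t\le t_0$, and the part of the domain with $t\ge t_0$ is compact. Hence $\delta=\inf E>0$.

For $(x,\lambda,t)\in Z$, choose $\sigma=t/(t+(1-t)\lambda)$. This choice and the two equations in (8) give

$$
\lambda\sigma(1-t)=(1-\sigma)t,\qquad
\lambda\big[(1-\sigma)\nabla_x\widehat g+\sigma(x-x^0)\big]=-(1-\sigma)\nabla f,\qquad
\lambda|\widehat g|=t\mu. \tag{11}
$$

Consequently,

$$
\lambda\,E(x,t,\sigma)=t\mu+(1-\sigma)\big(\|\nabla f(x)\|+t\big), \tag{12}
$$

so $\lambda\le(\mu+1+\max_\Omega\|\nabla f\|)/\delta$. Thus $Z$ is bounded. For each $\eta>0$ the set $Z\cap\{t\ge\eta\}$ is also closed, and so it is compact.

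*Step 2: the path.* We have $H(x,\lambda,t)=t\big(\Psi(x,\lambda,t)-\Psi(w^0,1)\big)$, where

$$
\Psi(x,\lambda,t)=\left(x+\frac{1-t}{t}\big(\nabla f+\lambda\nabla_x\widehat g\big),\ \frac{\lambda\widehat g}{t}\right) \tag{13}
$$

is a $C^2$ map that does not depend on $w^0$. The map $\Psi(x,\lambda,1)=(x,\lambda\widehat g(x,1))$ is a diffeomorphism of $\{x\mid\widehat g(x,1)<0\}\times R_{++}$ onto an open set, so it pulls null sets back to null sets. By Lemma 3, for almost all $w^0$ the point $\Psi(w^0,1)$ is a regular value of $\Psi$ on $R^n\times R_{++}\times(0,1)$. Fix such a $w^0$.

The only point of $Z$ with $t=1$ is $(w^0,1)$, and $\partial\Psi/\partial(x,\lambda)$ is invertible there. By the implicit function theorem, $Z$ is a one-dimensional $C^2$ manifold whose only boundary point is $(w^0,1)$. Lemma 4 then gives a diffeomorphism $\gamma:[0,\infty)\to\Gamma_{w^0}$ with $\gamma(0)=(w^0,1)$.

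A component is closed in $Z$, so $\Gamma_{w^0}\cap\{t\ge\eta\}$ is compact by Step 1. Its preimage under $\gamma$ is therefore bounded. As this holds for every $\eta>0$, we have $t(s)\to0$.

*Step 3: the limit.* On $Z$, both $x$ and $\lambda$ are bounded, and by (4) so is $\nabla_x\widehat g$. Hence (8) gives $\nabla f+\lambda\nabla_x\widehat g=O(t)$ and $\lambda\widehat g=O(t)$, uniformly on $Z$. With $y_i=\lambda p_i\ge0$, estimate (4) turns these relations into

$$
\nabla f(x)+\sum_{i=1}^m y_i\nabla g_i(x)=O(t),\qquad \sum_{i=0}^m y_ig_i=O(t). \tag{14}
$$

All terms of the last sum are nonpositive, so each of them is $O(t)$. Passing to the limit along a subsequence on which $p(x^k,t_k)\to p^*$, we obtain the conditions of Definition 2 for $x^*\in\Omega$ and $y^*$. □

*Remarks.* (i) Steps 1 and 3 do not use genericity. The bound on $\lambda$ and the residual estimate (14) hold on all of $Z$ for every $w^0\in\widehat\Omega\times R_{++}$, with constants that may depend on $w^0$ and $\theta$.

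(ii) If $\theta<\kappa/C$, then (6) gives $\delta\ge\kappa-C\theta$ at once. The discussion of the zeros of $E$ serves only to cover every admissible $\theta$, as the statement in [9] does.

(iii) The limit of the weights is taken along the path, as in the proof in [9]. This is necessary. For $f=-x_1-x_2$ on the box $-1\le x_1,x_2\le0$, the only KKT point is the origin, where the constraint $x_2\le0$ has multiplier $1$. Yet the weight of that constraint tends to $0$ along $x=(0,-\sqrt t)$.

### 3.2. The Path of the Modified Homotopy

Zhou and Yu also consider a modified homotopy, in which $\varphi$ is only required to be $C^2$ and $\nabla_x\widehat g$ is replaced by $h=\sum p_i\nabla g_i$. They note, without details, that its convergence can be shown similarly. The proof above covers it.

**Corollary 12.** *Let Assumptions 5–7 hold, let $\varphi$ be $C^2$, and replace $\nabla_x\widehat g$ by $h$ in Definition 9 and in* (6) *and* (8). *Then Proposition 10 and Theorem 11 remain true.*

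*Proof.* The proof of Proposition 8 uses only one derivative of $\varphi$, and the second term of (4) vanishes when $h$ replaces $\nabla_x\widehat g$. After that proposition we used only its conclusions and the fact that $\widehat g$ and $\nabla_x\widehat g$ are $C^2$ for $t>0$. We never used that one is the gradient of the other. Since $\widehat g$ and $h$ are $C^2$ for $t>0$, the same proofs apply. □

## 4. Conclusions

Under Assumptions 5–7 and for every admissible $\theta$, the convergence theorem for the FACH follows from the estimate (4), the inequality (6), and the identity (12), together with the Sard theorem and the classification of curves. The same three formulas show that all sufficiently small $\theta$ are admissible, bound the multiplier, and give a KKT residual of order $t$. As in [9], the conclusion concerns the limit points of the path, and we do not assert that there is only one.
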